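\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Sx}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\title{Mirror Ascent Boosting without Regret Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Naghibi and Pfister bounded the training error of Mirror Ascent Boosting for
two regularizers, each with an active and a lazy update. We prove all four
cases, with the same constants, by one short argument about a convex function
of one variable. In place of a regret bound, the argument keeps track of the
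shift that normalizes the weights. We also show that the quadratic bound does
not extend to all strongly convex regularizers.
\end{abstract}

\section{Introduction}
A booster repeatedly reweights the training samples and asks a weak learner for
a hypothesis that beats chance under the current weights. There are two
familiar ways to show that the resulting vote is accurate. The first is the
counting argument for AdaBoost \cite{fs97,ss99}: every misclassified sample ends
up heavy, so there can be only a few of them. The second treats the weights as
the moves of an online learner and applies a regret bound \cite{fs96}.

Naghibi and Pfister \cite{np14} took the second way. Their algorithm, MABoost,
moves the weights by active or lazy mirror ascent, and their main theorem bounds
its error for the quadratic and the entropic regularizer. The two updates
receive separate proofs. Both compare the weights with the uniform distribution
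on the misclassified samples. They rely on the three-point identity and the
generalized Pythagorean theorem for Bregman divergences, on dual norms, and on
strong convexity, which for the entropy is Pinsker's inequality.

We know of two other routes to the theorem. One can treat the updates together,
as in \cite{mcmahan17} or, most directly, through the unified mirror descent of
Juditsky, Kwon and Moulines \cite{jkm23}. The latter uses Bregman divergences
defined by subgradients and the duality between strong convexity and
smoothness, and Pinsker's inequality and the comparison distribution are still
needed afterwards. Or one can go case by case, using Zinkevich's analysis
\cite{zinkevich03} for the active quadratic update, the analysis of
follow-the-regularized-leader \cite{shalev12} for the lazy one, and the AdaBoost
argument for the entropy. This is more elementary, but it takes three different
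proofs.

\subsection{Our Results}
We show that the counting argument is enough for the whole theorem, so that both
regret analyses can be dropped. Give each sample a score that determines its
weight. The projection then adds the same number to all scores. This shift
raises the average potential of the scores by at most its own value, while every
misclassified sample collects the sum of all the shifts. Comparing the two
effects gives the error bounds, whatever that sum may be. The active update
differs from the lazy one at most by raising negative scores to zero, which
leaves the potential unchanged, so it needs no separate analysis. None of the
tools listed above is used, and no outside result is quoted in the proof.

The ingredients have precedents. For the entropy alone, our proof is essentially
the AdaBoost proof \cite{fs97}, with the chord bound of \cite{ss99}; the gain is
that the same lines cover the two quadratic cases. Audibert and Bubeck
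\cite{ab10} analyze a forecaster by following its implicit normalizing constant.
The description of lazy weights by shifted scores can be found in
\cite[Section~3]{alquier21}. For lazy updates, our potential minus the
accumulated shift is, up to normalization, the conjugate potential of
primal-dual analyses \cite{sss08,shalev12}, in the scalar form of Ben-Tal and
Teboulle \cite{bt07}. The squared positive part is the potential of regret
matching \cite{hm00}, and the idea that clipping at zero is harmless comes from
the analysis of regret matching$^+$ \cite{tbjb15}. Our contribution is to
combine these ideas into a single direct proof.

\section{Preliminaries}
The training set consists of points $\bx_1,\dots,\bx_N$ with labels
$a_i\in\{-1,+1\}$, and hypotheses take values in $[-1,1]$. We write $\Sx$ for the
probability simplex in $\mathbb{R}^N$, $u_+=\max(u,0)$, and $\E[\bu]$ for the
average of the $N$ entries of $\bu$. The $i$th entry of $\bu_t$ is $u_t^i$.
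Functions of one variable, products, inequalities and the addition of a scalar
act on vectors entry by entry.

The Bregman divergence
$B_\R(\by,\bz)=\R(\by)-\R(\bz)-\nabla\R(\bz)^\top(\by-\bz)$ is needed only to
define the algorithm. The two regularizers $\R$, with their step-size constants
$L$ from \cite{np14} and the potentials $\varphi$ that we attach to them, are
\begin{align*}
&\text{Quadratic:} && \R(\bw)=\tfrac12\|\bw\|_2^2, && L=N,
  && \varphi(u)=\tfrac12(u_+)^2;\\
&\text{Entropic:} && \R(\bw)=\textstyle\sum_i w_i\log w_i, && L=1,
  && \varphi(u)=e^{u-1}.
\end{align*}
Both potentials are nonnegative, nondecreasing, convex and differentiable. The
two projections have well-known closed forms, which are checked in the
Supplement.

\textbf{Lemma 1.} \textit{In the quadratic case, the minimizer of
$B_\R(\cdot,\bz)$ over $\Sx$ is $(\bz+\lambda)_+$ for some real $\lambda$. In the
entropic case, for $\bz>0$, it is $\bz/\|\bz\|_1$.}

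\section{Boosting Framework}
We recall the algorithm of \cite{np14}.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1: MABoost}\\[1mm]
Start from $\bw_1=\bz_1=[\frac1N,\dots,\frac1N]^\top$. For $t=1,\dots,T$:
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(a)] Obtain $h_t$ from the weak learner run on $\bw_t$. Put
$d_t^i=-a_ih_t(\bx_i)$. The edge of $h_t$ is $\gamma_t=-\bw_t^\top\bd_t$, and the
step size is $\eta_t=\gamma_t/L$.
\item[(b)] Define $\bz_{t+1}$ by
$\nabla\R(\bz_{t+1})=\nabla\R(\bz_t)+\eta_t\bd_t$ (lazy update) or by
$\nabla\R(\bz_{t+1})=\nabla\R(\bw_t)+\eta_t\bd_t$ (active update).
\item[(c)] Put $\bw_{t+1}=\argmin_{\bw\in\Sx}B_\R(\bw,\bz_{t+1})$.
\end{itemize}
Return $f=\operatorname{sign}\big(\sum_{t=1}^T\eta_th_t\big)$.
\end{minipage}}
\end{center}

We first rewrite its four versions in terms of scores $\bu_t$ and shifts $\mu_t$.

\textbf{Lemma 2.} \textit{There are vectors $\bu_t$, with
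$\bu_1=[1,\dots,1]^\top$, and real numbers $\mu_t$ such that}
\begin{equation}\label{scores}
N\bw_t=\varphi'(\bu_t),\qquad \bu_{t+1}=\bv_t+\gamma_t\bd_t+\mu_t,
\end{equation}
\textit{where $\bv_t=(\bu_t)_+$ for the active quadratic update and
$\bv_t=\bu_t$ otherwise.}

\textit{Proof}: We apply Lemma 1. In the entropic case, both updates make
$\bw_{t+1}$ proportional to $\bw_te^{\gamma_t\bd_t}$, so we take
$\bu_t=1+\log(N\bw_t)$. In the quadratic case $\bw_t=(\bz_t+\lambda_t)_+$, with
$\lambda_1=0$, and we take $\bu_t=N(\bz_t+\lambda_t)$. Since $N\eta_t=\gamma_t$,
step (b) gives \eqref{scores} with $\mu_t=N(\lambda_{t+1}-\lambda_t)$ for the lazy
update and $\mu_t=N\lambda_{t+1}$ for the active one. \hfill$\square$

\textbf{Theorem 1} \cite[Theorem 1]{np14}\textbf{.} \textit{Run MABoost for $T$
rounds with either update. Let $\epsilon$ be the fraction of training samples
that $f$ misclassifies, and let $\Gamma=\sum_{t=1}^T\gamma_t^2$. Then}
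\[
\text{Quadratic:}\quad \epsilon\le\frac1{1+\Gamma},
\qquad\qquad
\text{Entropic:}\quad \epsilon\le e^{-\Gamma/2}.
\]

\textit{Proof}: We claim that in each round
\begin{equation}\label{step}
\E[\varphi(\bu_{t+1})]-\mu_t
\;\le\;\E[\varphi(\bv_t+\gamma_t\bd_t)]
\;\le\;\E[\varphi(\bu_t)]-\tfrac12\gamma_t^2 .
\end{equation}
The first inequality is the average of the tangent bound
$\varphi(u)-\mu_t\varphi'(u)\le\varphi(u-\mu_t)$ over the entries of $\bu_{t+1}$,
because $\E[\varphi'(\bu_{t+1})]=1$. For the second, drop the index $t$ and put
$\bp=N\bw$, so that $\E[\bp]=1$, $\E[\bp\bd]=-\gamma$ and $|\bd|\le1$. In the
quadratic case $\bv\le\bu_+=\bp$, and so
\[
\E[\varphi(\bv+\gamma\bd)]\le\tfrac12\E[(\bp+\gamma\bd)^2]
\le\E[\varphi(\bu)]-\gamma^2+\tfrac12\gamma^2 .
\]
In the entropic case $\E[\varphi(\bu)]=1$, and the chord bound
$e^{\gamma d}\le\cosh\gamma+d\sinh\gamma$ for $|d|\le1$ gives
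\[
\E[\varphi(\bv+\gamma\bd)]=\E[\bp e^{\gamma\bd}]
\le\cosh\gamma-\gamma\sinh\gamma
=1-\int_0^\gamma s\cosh s\,ds\le1-\tfrac12\gamma^2 .
\]
This proves \eqref{step}.

Let $c=1+\sum_{t=1}^T\mu_t$. A misclassified sample $i$ has
$\sum_t\gamma_td_t^i\ge0$. As $\bv_t\ge\bu_t$, the recursion \eqref{scores} shows
that its final score $u_{T+1}^i$ is at least $c$. Counting these samples, and
then summing \eqref{step} over $t$, we get
\begin{equation}\label{count}
\epsilon\,\varphi(c)\;\le\;\E[\varphi(\bu_{T+1})]
\;\le\;\varphi(1)+c-1-\Gamma/2 .
\end{equation}
In the quadratic case, \eqref{count} reads $1+\Gamma\le2c-\epsilon(c_+)^2$. Hence
$c>0$ and $\epsilon(1+\Gamma)\le2\epsilon c-(\epsilon c)^2\le1$. In the entropic
case, \eqref{count} gives $\epsilon e^{c-1}\le c-\Gamma/2\le e^{c-1-\Gamma/2}$,
and we divide by $e^{c-1}$. \hfill$\square$

\textbf{Observations:} First, ties in the vote may be counted as errors. More
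generally, for $0\le\theta\le\Gamma/2$, a sample with
$a_i\sum_t\gamma_th_t(\bx_i)\le\theta$ has final score at least $c-\theta$. The
fraction of such samples therefore satisfies \eqref{count} with $c-\theta$ and
$\Gamma-2\theta$ in place of $c$ and $\Gamma$, and so it obeys the bounds of
Theorem~1 with $\Gamma-2\theta$ in place of $\Gamma$. Second, the quadratic case
uses only $\bu_t\le\bv_t\le(\bu_t)_+$. Each sample may thus be updated lazily,
actively or in between, with a new choice in every round. Such mixtures are
among the iterations allowed in \cite{jkm23}.

\subsection{Other Regularizers}
A remark following the theorem in \cite{np14} asserts that
$\epsilon\le1/(1+\Gamma)$ for every $1$-strongly convex $\R$. This extension is
false. A steep regularizer keeps the weights almost still, so one imperfect
hypothesis can retain its edge for many rounds.

\textbf{Proposition 1.} \textit{Let $\R(\bw)=\frac K2\|\bw\|_2^2$ with $K\ge1$,
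which is $1$-strongly convex with respect to $\ell_2$, and let $L=N=2$. For either
update there is a run of MABoost with positive edges in which $\epsilon=\frac12$
for all $T\ge1$, while $\Gamma>K/18$ for all large $T$.}

Taking $K=18$ contradicts the remark. The calculation is in the Supplement. The
example does not affect the general inequality
$\Gamma\le2L\,B_\R(\bw^*,\bw_1)$ obtained in the proof in \cite{np14}, where
$\bw^*$ is uniform on the misclassified samples. We neither use nor reprove that
inequality.

\section{Conclusion and Discussion}
All four cases of the MABoost theorem follow from the one-round estimate
\eqref{step} and the count \eqref{count}. The shifts never have to be computed or
bounded, since \eqref{count} yields the theorem for every value of $c$. The
argument does use the fact that these projections onto the simplex are governed
by a single number. For general constraint sets, or for regularizers that are
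not sums over the samples, the regret analyses of \cite{np14,jkm23} remain the
appropriate tools.

\section*{Supplement}

\subsection*{Proof of Lemma 1}
In the quadratic case $B_\R(\by,\bz)=\frac12\|\by-\bz\|_2^2$. By continuity, some
$\lambda$ puts $(\bz+\lambda)_+$ in $\Sx$. Replacing $\bz$ by $\bz+\lambda$ changes
the objective by a constant on $\Sx$, and $(\bz+\lambda)_+$ is the unique nearest
point to $\bz+\lambda$ among all nonnegative vectors.

In the entropic case $B_\R(\by,\bz)=\sum_i\big(y_i\log(y_i/z_i)-y_i+z_i\big)$.
Rescaling $\bz$ changes this by a constant on $\Sx$, so we may assume
$\bz\in\Sx$. Each summand has its unique minimum at $y_i=z_i$. \hfill$\square$

\subsection*{Proof of Proposition 1}
Let the weak learner always return the same $h$, with $a_1h(\bx_1)=1$ and
$a_2h(\bx_2)=-\frac12$, so that $\bd_t=[-1,\frac12]^\top$. If $\delta_t$ is the
second entry of $\bw_t$ minus the first, then $\gamma_t=(1-3\delta_t)/4$. Step (b)
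adds $\gamma_t\bd_t/(2K)$ to $\bz_t$ or to $\bw_t$. Step (c) is the Euclidean
projection, which preserves the difference of the two entries whenever that
difference lies in $[-1,1]$. Put $r=9/(16K)$. By induction from $\delta_1=0$,
both updates give
\[
\delta_{t+1}=\delta_t+\frac{3\gamma_t}{4K}\in[0,\tfrac13),
\qquad
\gamma_t=\tfrac14(1-r)^{t-1}>0 .
\]
Thus $f=\operatorname{sign}(h)$ and $\epsilon=\frac12$ for every $T\ge1$, whereas
\[
\sum_{t=1}^\infty\gamma_t^2=\frac1{16(2r-r^2)}>\frac1{32r}=\frac K{18}.
\tag*{$\square$}
\]

\end{document}
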